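# Optimal Differentially Private Confidence Interval for Extrema of Gaussian Means across Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how short a private confidence interval for the largest of $k$ means can be when the data are spread over $m$ sites. Each site holds $n$ records from $N(\beta,I_k)$ with $\beta\in[-1,1]^k$. The sites may interact for any number of rounds, but everything they exchange must be $\varepsilon$-differentially private, with $0<\varepsilon\le1$. We find the minimax length up to constant factors for all $k\ge2$, $m$, $n$ and $\varepsilon$. In particular, if $n\varepsilon^2\ge1$ and $k\ge(mn\varepsilon^2)^{1+c}$ for a fixed $c>0$, all sites together improve on one site by only a constant factor. When $k$ exceeds $mn\varepsilon^2$ by a power, and under growth conditions on $m$ and $n$, we also find the leading constant. It follows Ingster's detection boundary when $n\varepsilon^2\ll\log k$ and a voting boundary when $n\varepsilon^2\gg\log k$. In between, it solves an explicit optimization over Huber scores.

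## 1 Introduction

A confidence interval (CI) for the largest of several parameters has to allow for selection bias, because the largest estimate tends to be one with a favorable error. With $k$ Gaussian means and $N$ records, this forces a length of order $\sqrt{\log k/N}$.

The usual remedy is to pool data. The best subgroup effect is assessed in a multi-center trial, and the strongest genetic signal in a meta-analysis. Pooling $m$ sites of equal size shortens the CI by a factor $\sqrt m$.

In these applications, records often cannot leave their site. Fu, Xiang and Guo (2023) asked for a valid and efficient CI for an extrema parameter under differential privacy (DP). They gave a consistent bootstrap for one trusted curator and fixed $k$. Their work leaves open how short such a CI can be, and whether privacy really aggravates selection bias.

In this paper, we answer both questions for Gaussian means with identity covariance. We allow any number of sites, so central and local privacy are special cases. Selection bias is itself a logarithmic effect, so we need bounds that lose no logarithmic factor.

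### 1.1 Related Literature

**CI for Extrema Parameter.** Guo and He (2021), Zrnic and Fithian (2024) and Kim and Ramdas (2025) treat non-private data. Fu et al. (2023) combine a bias correction with Laplace noise on sufficient statistics. They give no lower bound.

**Distributed Lower Bounds.** Shamir (2014) and Braverman et al. (2016) show that finding one weak coordinate requires communication nearly linear in $k$. Our lower bounds start from the method of the latter paper, which combines a direct sum, an inequality of Jayram (2009), and transportation inequalities. Duchi and Rogers (2019) carry this method to local privacy. Kent, Berrett and Yu (2024) study sparse means under user-level local privacy. Cai, Chakraborty and Vuursteen (2024) study federated private testing against smooth alternatives. The last two papers give rates up to logarithms.

**Voting.** Amiraz, Krauthgamer and Nadler (2021) analyze non-private voting for sparse means. The expression in our Theorem 2(b) corresponds to their sufficient condition for support recovery, whose optimality they leave open. They also observe that voting can work at vanishing signal strength. Liu et al. (2022) use private votes for sign selection.

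**Detection and Robust Testing.** The constant we obtain under strong privacy is a reparametrization of the boundary of Ingster (1997); see also Donoho and Jin (2004). Clipped scores go back to Huber (1965), and Canonne et al. (2019) show their role in private simple testing. We also borrow elimination (Even-Dar et al., 2006), the exponential mechanism (McSherry and Talwar, 2007), Lipschitz extension (Kasiviswanathan et al., 2013), coupling (Karwa and Vadhan, 2018) and random subset reports (Ye and Barg, 2018).

**Summary.** To our knowledge, neither the order nor the leading constant of the minimax length was known for several sites with several records each.

### 1.2 Contribution

In the Gaussian model above, we (1) determine the minimax length up to constants over all interactive pure-DP protocols; (2) determine its leading constant in the high-dimensional regimes of Theorem 2, including the transition at $n\varepsilon^2\asymp\log k$; and (3) construct protocols that attain these bounds for arbitrary, not necessarily sparse, mean vectors. We do not claim that the protocols run in polynomial time.

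## 2 Preliminaries

### 2.1 Extrema Parameter

Site $i\le m$ holds records $x_{i1},\dots,x_{in}$. All records are independent $N(\beta,I_k)$, where $k\ge2$. The target is $\beta_{\max}=\max_j\beta_j$.

Put $\theta=\sqrt n\,\beta$. Within a site, write $x_{lj}$ for coordinate $j$ of record $l$, and let $Z_j=n^{-1/2}\sum_lx_{lj}\sim N(\theta_j,1)$. We write $\bar\Phi$ for the standard normal tail, $d_H$ for Hamming distance, and $\psi_A(z)=\max\{-A,\min\{z,A\}\}$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Differential Privacy across Sites

In a protocol, sites post messages for finitely many rounds. A message may depend on the sender's data, earlier messages, and private or public randomness. We assume that messages have densities with respect to fixed measures. The transcript $\Pi$ then has a density of the form $p(\pi\mid x)=\prod_iq_i(\pi,x_i)$.

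**Definition 1** (Differential privacy; Dwork et al., 2006). A protocol is $\varepsilon$-DP if $p(\pi\mid x)\le e^\varepsilon p(\pi\mid x')$ whenever $x$ and $x'$ differ in one record.

**Definition 2** (Minimax length). Fix $\alpha\in(0,1/2)$. Let $\ell^*$ be the infimum of all $\ell$ for which some $\varepsilon$-DP protocol has a lower confidence limit $L(\Pi)$ with
$$P_\beta(L\le\beta_{\max}\le L+\ell)\ge1-\alpha\qquad\text{for all }\beta\in[-1,1]^k .$$

Throughout, $0<\varepsilon\le1$. Define
$$B=n\varepsilon^2,\qquad \kappa=\frac{k}{mB},\qquad b=\sqrt{1+\min\{B,\log m\}},$$
$$\Psi=\min\Big\{\sqrt{\log(1+\kappa)},\ \frac{\log(1+b\sqrt\kappa)}{b}\Big\},\qquad R=\sqrt{\frac{\log k}{mn}}+\frac1{\sqrt m\,n\varepsilon}+\frac{\Psi}{\sqrt n}.$$

## 3 Differentially Private Confidence Interval across Sites

### 3.1 From Tests to Intervals

Call a separation $s$ *attainable* if some $\varepsilon$-DP protocol distinguishes
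$$H_0:\theta_{\max}\le0\qquad\text{from}\qquad H_1:s\le\theta_{\max}\le2s$$
with both error probabilities at most $1/3$. No other restriction is placed on $\theta$.

Shifting the records moves the threshold $0$ to any other value. Replacing each record $x$ by $\rho x+\sqrt{1-\rho^2}\,N(0,I_k)$ shows that every separation larger than an attainable one is attainable.

**Algorithm 1** (Search for $\beta_{\max}$)

1. Put $\delta_r=CR(3/2)^r$. Let $r_0\ge0$ be the first index with $3\delta_{r_0}\ge2$, and start with $L=-1$.
2. For $r=r_0,\dots,0$, test $\beta_{\max}\le L+\delta_r$ against $\beta_{\max}\in[L+2\delta_r,L+3\delta_r]$. Take the majority of $O(r+1)$ repetitions on fresh data. If it rejects, increase $L$ by $\delta_r$.
3. Return $[L,L+2\delta_0]$.

### 3.2 Privatized Messages

The tests use three main kinds of message. Each record enters only one $\varepsilon$-DP message, so the whole transcript is $\varepsilon$-DP.

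**Group Maximum.** A site posts the largest sign statistic in a group of coordinates, with Laplace noise.

**Private Vote.** A site appends simulated coordinates with known means, called *controls*. It then draws a set $Y$ of $q$ coordinates with
$$P(Y=y\mid x)\propto\exp\Big\{\frac{\varepsilon}{4A}\sum_{l=1}^n\psi_A\Big(q^{-1/2}\sum_{j\in y}x_{lj}\Big)\Big\}.\tag{1}$$
This is an exponential mechanism, hence $\varepsilon$-DP. The controls turn a guarantee about most members of $Y$ into a guarantee about the single best coordinate.

**Subset Report.** A site posts a large random set, tilted toward sets that contain an unusually high clipped score. Appendix C normalizes the tilt without the usual factor of two in $\varepsilon$, as the leading constant requires.

## 4 Minimax Theory

**Theorem 1.** *There are $c,C>0$, depending only on $\alpha$, such that for all $k\ge2$, $m,n\ge1$ and $0<\varepsilon\le1$,*
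$$c\min\{1,R\}\le\ell^*\le C\min\{1,R\}.$$

The first term of $R$ is the selection bias of the pooled data. The second is the cost of privately estimating one mean. The third is the additional cost of not knowing which coordinate to pool.

To state the leading constant, let $Z\sim N(0,1)$ and $\tau\ge0$. Put
$$v_A=E\psi_A(Z)^2,\qquad e_A=\frac{E[Z\psi_A(Z)]}{\sqrt{v_A}},\qquad\lambda_A=\frac{\sqrt{\tau v_A}}{2A},$$
extended by continuity to $A\in[0,\infty]$. Given $s,\nu,\Delta\ge0$, put
$$t=\nu+e_As,\qquad u=\lambda_A\Delta,\qquad\Theta=\min_{0\le v\le\Delta}\{\lambda_Av+(t-v)_+^2/2\}.$$
For $0<a<1$, call $s$ *feasible* if some $A,\nu,\Delta$ satisfy
$$u\le\nu^2/2\qquad\text{and}\qquad\nu^2-u+(1-\Theta)_+\le a.\tag{2}$$
Let $c^*(a,\tau)$ be the infimum of the feasible $s$. Condition (2) counts sites. The optimal protocol forms about $k^{(1-\Theta)_+}$ groups of coordinates and gives each about $k^{\nu^2-u}/\min\{1,B\}$ sites.

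**Theorem 2.** *Let $k\to\infty$, with $m,n,\varepsilon$ depending on $k$ and $\alpha$ fixed.*

*(a) Suppose that $B/\log k\to\tau\in[0,\infty)$ and $m\min\{1,B\}=k^{a+o(1)}$ with $0<a<1$. Suppose also that $n/\log k\to\infty$ and $\log\log n=o(\log k)$. Then*
$$\ell^*=(c^*(a,\tau)+o(1))\sqrt{\frac{\log k}{n}}.$$

*(b) Suppose that $B/\log k\to\infty$, $m\to\infty$, and $mB\le k^{1-c}$ for a fixed $c>0$. Then*
$$\ell^*=(1+o(1))\,\frac{\sqrt{2\log(k/B)}-\sqrt{2\log m}}{\sqrt n}.$$

Both ends of part (a) are explicit. If $\tau=0$, then $u=0$ and the best choice is $A=\infty$, $\Delta=0$. Minimizing $\nu^2+(1-(\nu+s)^2/2)_+$ over $\nu$ gives
$$c^*(a,0)=\begin{cases}\sqrt2-\sqrt a,&a\le1/2,\\ \sqrt{1-a},&a\ge1/2.\end{cases}$$
This is Ingster's threshold for detecting $k^{a/2}$ nonzero means among $k$, although our least favorable alternatives have only one.

As $\tau\to\infty$, $c^*(a,\tau)\to\sqrt2-\sqrt{2a}$. Indeed, (2) and $\Theta\le(\nu+s)^2/2$ force $s\ge\sqrt2-\sqrt{2a}$. For the converse, take $\nu^2=2a$, $u=a$, $t=\sqrt2$ and $A$ large.

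## 5 Application

**One Curator.** For $m=1$, Theorem 1 gives $\ell^*\asymp\min\{1,\sqrt{\log k/n}+1/(n\varepsilon)\}$. The privacy term does not depend on $k$.

**Local Privacy.** For $n=1$, it gives $\ell^*\asymp\min\{1,\sqrt{k/(m\varepsilon^2)}\}$.

**Many Parameters.** If $B\ge1$ and $k\ge(mB)^{1+c}$, then $\ell^*\asymp\min\{1,\sqrt{\log k/n}\}$, with constants depending on $c$. One site attains this order alone, so the factor $\sqrt m$ from pooling is lost.

**Critical Dimension.** Let $k=mB$, $B\ge\log m$ and $m\ge\log^2k$, with $m$ large. Then $\ell^*\asymp\log\log m/\sqrt{n\log m}$. This is of smaller order than $\sqrt{k/(mn^2\varepsilon^2)}=n^{-1/2}$, the rate suggested by averaging noisy site means.

## 6 Conclusion

We have found the order of the minimax length of a private CI for the largest Gaussian mean, and its leading constant under the conditions of Theorem 2. Privacy does not aggravate selection bias for one curator. Across sites, it can prevent pooling from reducing that bias. Unknown covariance, approximate DP, efficient computation, and the constants outside the regimes of Theorem 2 are not settled here.

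## Appendix A: Lower Bounds

### A.1 Reduction to One Site

Let $P_0$ and $P_j$ be the laws of $\Pi$ under $\theta=0$ and under $\theta$ with a single nonzero entry $\theta_j=s$. Put $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\bar H^2=k^{-1}\sum_jH^2(P_0,P_j)$.

The total variation distance from $P_0$ to $k^{-1}\sum_jP_j$ is at most $\bar H$. An interval shorter than $s/\sqrt n$ cannot contain both $0$ and $s/\sqrt n$. Hence $\ell^*\ge s/\sqrt n$ whenever $s\le\sqrt n$ and $\bar H<1-2\alpha$.

Let $P_{ij}$ be the law of $\Pi$ when coordinate $j$ is shifted at site $i$ only. We use the following result of Jayram (2009), in the form of Braverman et al. (2016, Lemma 2). For transcripts with a product density and independent site inputs,
$$H^2(P_0,P_j)\le C\sum_iH^2(P_0,P_{ij})$$
with an absolute constant $C$.

Let $G_0$ and $G_1$ be the null and shifted laws of one column in $\mathbb R^n$. Under $\theta=0$, let $g_{ij}$ be the density with respect to $G_0$ of column $j$ at site $i$, given $\Pi$. It is a normalized average of $q_i(\Pi,\cdot)$ over the other columns. So $\log g_{ij}$ is $\varepsilon$-Lipschitz for $d_H$, and $E_0g_{ij}(x)=1$ for each fixed $x$. The likelihood ratio is $r_{ij}=dP_{ij}/dP_0=\int g_{ij}\,dG_1$. Therefore
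$$\bar H^2\le\frac Ck\sum_{i,j}E_0(\sqrt{r_{ij}}-1)^2.\tag{3}$$

Privacy has two consequences. First, write $\mathrm{KL}(g)=\int g\log g\,dG_0$. Neighboring transcript laws have divergence at most $\varepsilon(e^\varepsilon-1)\le2\varepsilon^2$. Independence of columns and of records gives, for each site,
$$\sum_jE_0\mathrm{KL}(g_{ij})\le I(\Pi;x_i)\le\sum_lI(\Pi;x_{il}\mid x_{i,-l})\le2B.\tag{4}$$

Second, changing one record's law by $\delta$ in total variation changes $Eq_i(\pi,x_i)$ by a factor of at most $1+\delta(e^\varepsilon-1)$. Here $\delta\le s/\sqrt{2\pi n}$, so for every $s>0$,
$$|\log r_{ij}|\le s\sqrt B.\tag{5}$$

### A.2 Theorems 1 and 2(b)

Let $\mu$ be the null posterior law of $Z_j$ at site $i$, and let $f(z)=e^{sz-s^2/2}$. Then $r_{ij}=\int f\,d\mu$. Talagrand's inequality states that $W_2^2(\mu,N(0,1))\le2\,\mathrm{KL}(\mu\,\|\,N(0,1))$, and the right side is at most $2\,\mathrm{KL}(g_{ij})$. We use it in two ways.

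For $w\ge0$, the function $\sqrt{f(\min\{z,s+w\})}$ has squared Lipschitz constant $s^2e^{s^2/2+sw}/4$. Its $L^2$ norms under $\mu$ and $N(0,1)$ differ by at most the Lipschitz constant times $W_2$. Its squared distance from $\sqrt f$ is at most $\bar\Phi(w)$ under $N(0,1)$, and hence also on average under $\mu$. The triangle inequality, (3) and (4) give
$$\bar H^2\le C\big(\kappa^{-1}s^2e^{s^2/2+sw}+me^{-w^2/2}\big).\tag{6}$$

Alternatively, $|f(z)-f(z')|\le s|z-z'|(f(z)+f(z'))/2$. Applying (5) at $2s$ gives $\int f^2d\mu\le e^{s^2+2s\sqrt B}$. By Cauchy–Schwarz, $(r_{ij}-1)^2\le s^2e^{s^2+2s\sqrt B}W_2^2$. Thus
$$\bar H^2\le C\kappa^{-1}s^2e^{s^2+2s\sqrt B}.\tag{7}$$

Use (7) if $B\le\log m$. Otherwise use (6) with $w=\sqrt{2\log(m/\eta)}$, for a small constant $\eta$. In both cases,
$$\bar H^2\le C\kappa^{-1}\,(se^{s^2})\,(se^{C_\eta sb})+C\eta .$$
Take $s=c\Psi$ with $c$ small. Since $ve^{v/2}\le e^v-1$, each of the two factors in parentheses is at most $c\sqrt\kappa$. This gives the third term of $R$.

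For $s=c/\sqrt{mB}$, (3) and (5) give $\bar H^2\le Cc^2$. For $s^2=c^2\log k/m$, the full-data $\chi^2$ divergence of the mixture from the null is $(e^{ms^2}-1)/k\le c^2$. These give the other two terms. All three bounds remain valid when $s$ is lowered to $\min\{s,\sqrt n\}$, which proves the lower bound in Theorem 1.

For Theorem 2(b), the right side of (6) equals
$$Cme^{-w^2/2}\big\{1+s^2(B/k)e^{(s+w)^2/2}\big\}.$$
With the same $w$ and $s=(1-\eta)(\sqrt{2\log(k/B)}-\sqrt{2\log m})$, this is $C\eta(1+o(1))$. Let $\eta\downarrow0$. ∎

### A.3 Theorem 2(a)

Here the shift is $s\sqrt{\log k}$, with $s>0$ fixed. We show that if $\bar H\not\to0$, then $s$ is feasible. Put
$$\gamma_A=\tfrac12s\sqrt\tau\,E(|Z|-A)_+,\qquad z_A=\nu+s\sqrt{v_A},\qquad F(A)=\gamma_A+z_A^2/2,$$
$$\Theta^*(\nu,u)=\min\{F(A):A\in[0,\infty],\ \gamma_A\le u\}.$$

**Lemma 1.** *Let $\tau,u>0$. Suppose $\phi:\mathbb R^n\to[0,1]$ and $\phi'\ge0$ satisfy*
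$$\phi'(x')\ge e^{-\varepsilon d_H(x,x')}\phi(x)\quad\text{whenever}\quad\varepsilon d_H(x,x')\le(u-o(1))\log k.$$
*If $\int\phi\,dG_1\ge k^{-\nu^2/2-o(1)}$, then $\int\phi'dG_0\ge k^{-\Theta^*(\nu,u)-o(1)}$, uniformly in $\phi,\phi'$.*

*Proof.* By continuity, it suffices to prove the bound $k^{-F(A)-o(1)}$ when $0<A<\infty$ and $\gamma_A<u$. Put $\delta=s\sqrt{\log k/n}\to0$, and let $Q$ have density $1+\delta\psi_A$ with respect to $N(0,1)$. Then
$$\mathrm{TV}(N(\delta,1),Q)=\tfrac12\delta\,\{E(|Z|-A)_++o(1)\}.$$

Couple $G_1$ and $Q^n$ entry by entry. The Hamming distance is binomial with mean of order $\sqrt{n\log k}\gg\log k$. Hence $\varepsilon d_H\le(\gamma_A+o(1))\log k$, except with probability smaller than every power of $k$. It follows that $\phi''=\min\{1,k^{\gamma_A+o(1)}\phi'\}$ has $\int\phi''dQ^n\ge k^{-\nu^2/2-o(1)}$.

For fixed $p>1$, we have $\|dQ^n/dG_0\|_p=k^{(p-1)s^2v_A/2+o(1)}$. Hölder's inequality, optimized over $p$, gives $\int\phi''dG_0\ge k^{-z_A^2/2-o(1)}$. ∎

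**Step 1: level sets.** Drop the site index and put $\delta_0=\min\{1,\sqrt B\}$. The bounded differences inequality and $\int g_j\,dG_0=1$ give
$$G_0(|\log g_j|\ge B/8+v)\le2e^{-2v^2/B}.$$
Also $G_1(E)\le k^{s^2/2}G_0(E)^{1/2}$ for every event $E$. With $T=C\sqrt{B\log k}$ and $C$ large, integrating these tails gives
$$|r_j-1|\le\frac{2\delta_0}k+\sum_\delta\delta\,G_1(|g_j-1|\ge\delta).$$
The sum runs over the $O(\log k)$ values $\delta=2^r\delta_0/k\le e^T-1$, $r\ge0$.

Put $\chi(v)=\min\{v,v^2\}$, so that $(\sqrt r-1)^2\le\chi(|r-1|)$. Terms of size $O(\delta_0\log k/k)$ contribute $o(1)$ to (3). Round the probabilities in the remaining terms to powers of two. If $\bar H\not\to0$, then along a subsequence there are a site and values $\delta,p$ such that
$$\frac{mK}{k}\chi(\delta p)\ge k^{-o(1)},\qquad\text{where }K=E_0\#\{j:G_1(|g_j-1|\ge\delta)\ge p\}.\tag{8}$$
Along a further subsequence, $\delta=\delta_0k^{u+o(1)}$ and $p=k^{-\nu^2/2+o(1)}$ with $u,\nu$ finite.

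**Step 2: the case $u\le0$.** By the Neyman–Pearson lemma, each event counted by $K$ has $G_0$-probability at least $k^{-(\nu+s)^2/2-o(1)}$. Combine $g\log g-g+1\ge c\chi(|g-1|)$ with (4), and use $K\le k$. This gives
$$K\delta^2\le\delta_0^2\,k^{\min\{1,(\nu+s)^2/2\}+o(1)}.$$
Then (8) implies (2) with $A=\infty$ and $\Delta=0$.

**Step 3: the case $u>0$.** The bound $\delta\le e^T-1$ forces $\tau>0$, so $\delta_0=1$. Define
$$\phi(x)=\frac1k\sum_jE_0\big[g_j(x)1\{g_j(x)\ge1+\delta\}\big],\qquad\phi'(x)=\frac1k\sum_jE_0\big[g_j(x)1\{g_j(x)\ge2\}\big].$$
These satisfy the hypothesis of Lemma 1, and $K\delta p/k\le\int\phi\,dG_1\le1$. Along a subsequence, write $K\delta p/k=k^{-\nu'^2/2+o(1)}$. Then (8) says that
$$\nu'^2/2+(\nu^2/2-u)_+\le a.$$
By (4), $\int\phi'dG_0\le CB/k$. Lemma 1 therefore gives $\Theta^*(\nu',u)\ge1$.

Next, for each $(\Pi,j)$ counted by $K$, apply Lemma 1 to $1\{g_j\ge1+\delta\}$ and $g_j1\{g_j\ge2\}/(1+\delta)$. Summing and using (4) gives $K\delta k^{-\Theta^*(\nu,u)}\le k^{o(1)}$. Equivalently,
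$$1-\Theta^*(\nu,u)\le(\nu'^2-\nu^2)/2.$$

Replace $\nu$ by $\min\{\nu,\nu'\}$. Whichever is smaller, we obtain
$$\nu^2/2+(\nu^2/2-u)_++(1-\Theta^*(\nu,u))_+\le a.$$
Since $\Theta^*$ is nonincreasing in $u$, we may also replace $u$ by $\min\{u,\nu^2/2\}$. This yields (2) with $\Theta^*$ in place of $\Theta$.

**Step 4: duality.** If now $u=0$, take $A=\infty$ and $\Delta=0$. Otherwise, direct calculation gives $\lambda_A(t-z_A)=\gamma_A$ and shows that $F'(A)$ has the sign of $z_A-\lambda_A$. This difference is increasing in $A$ and eventually positive. So the minimizer defining $\Theta^*$ is finite and has $z_A\ge\lambda_A$. Moreover, $z_A=\lambda_A$, or $\gamma_A=u$, or $A=0$.

In the first two cases, put $\Delta=u/\lambda_A$. Then $v=t-z_A$ minimizes the convex function defining $\Theta$. Hence $\Theta=F(A)=\Theta^*$, and $s$ is feasible.

In the remaining case, $A=0$, $\nu>\lambda_0$ and $\gamma_0<u$. The inequality from Step 3 implies $\max\{\nu^2/2,1-\gamma_0\}\le a$. Lower $\nu$ to $\max\{\lambda_0,\sqrt{2\gamma_0}\}$ and reset $u=\nu^2/2$. That inequality persists, and one of the first two cases applies. ∎

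## Appendix B: Upper Bounds in Theorems 1 and 2(b)

### B.1 Two Lemmas

**Lemma 2** (Elimination). *Suppose there are $g$ items, and a site given any set of at most $q$ items can privately post one number for each. Suppose each number has centered sub-exponential norm $O(1)$. Suppose all means are nonpositive under $H_0$, while one fixed item always has mean at least $\mu\in(0,1]$ under $H_1$. Then $C\mu^{-2}(g/q+\log2g)$ sites suffice for a test with errors at most $1/10$.*

*Proof.* In each round, obtain $N=\lceil C\mu^{-2}\rceil$ numbers for every surviving item from fresh sites. Delete items whose running average is below $\mu/2$. Reject if more than $g2^{-r}$ items survive round $r$, and accept if none survives. The test ends within $\log_2g+1$ rounds and uses at most $N\sum_r\lceil g2^{1-r}/q\rceil$ sites.

By the martingale Bernstein inequality, under $H_0$ an item survives round $r$ with probability at most $100^{-r}$. The rejection probability is then at most $\sum_r50^{-r}$. Under $H_1$, the distinguished item is ever deleted with probability at most $\sum_r100^{-r}$. ∎

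**Lemma 3** (Private vote). *Apply (1) to $K$ coordinates, including controls, and put $p_j=P(j\in Y)$.*

*(i) For all $j,J$, we have $p_J=E[1\{j\in Y\}e^{(\theta_J-\theta_j)(Z_j-Z_J)}]$.*

*(ii) If $\theta_J\ge\theta_j$, then $p_J\ge p_j$.*

*(iii) For each $\eta\in(0,1)$, there are $A,c>0$ with the following property. Suppose $\lambda^2\ge\log(eK/q)$, $q\lambda^2\le cB$, $\theta_{\max}\le\lambda$, and at least $q$ means are nonnegative. Then, with probability at least $1-\eta$, all but $\eta q$ members of $Y$ have $Z_j\ge Z_{(q)}-\eta\lambda$. Here $Z_{(q)}$ is the $q$th largest $Z_j$.*

*Proof.* (i) Swap the two columns and use the Gaussian likelihood ratio.

(ii) Condition on the other columns. Write columns $J,j$ as $\xi+h\mathbf 1,\xi'$, with $\xi,\xi'$ i.i.d. and $h\ge0$. The sets containing exactly one of the two have total weights $W(\xi+h\mathbf 1)$ and $W(\xi')$, where $W$ is nondecreasing. The remaining weight $W_0$ depends only on $\xi+\xi'$. The ratio $(w-w')/(w+w'+W_0)$ increases in $w$. Hence
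$$p_J-p_j\ge E\frac{W(\xi)-W(\xi')}{W(\xi)+W(\xi')+W_0}=0 .$$

(iii) Put $H=q\lambda^2$, so that $1\le H\le cn$ and there are at most $e^H$ sets. Let $u_l(y)=q^{-1/2}\sum_{j\in y}x_{lj}$, and define
$$T(y)=n^{-1/2}\sum_lu_l(y),\qquad S(y)=n^{-1/2}\sum_l\psi_A(u_l(y)).$$
Call $y$ *low* if $ET(y)<-D\sqrt H$, for a constant $D$ chosen below. For a low set, raise all $u_l(y)$ equally until this mean is $-D\sqrt H$. Leave the other sets unchanged. Denote the resulting statistics by $T^+\ge T$ and $S^+\ge S$.

With probability at least $1-\eta/3$, we have $|T^+-ET^+|\le C_\eta\sqrt H$ for all sets. Fix $D>2C_\eta+1$.

If $u\sim N(\mu,1)$ with $|\mu|\le1$, then $u-\psi_A(u)$ has mean $O(|\mu|/A)$ and sub-exponential norm $O(1/A)$. Take $A$ large and then $c$ small. Bernstein's inequality and a union bound give $|S^+-T^+|\le\eta^2\sqrt H/3$ for all sets, with probability at least $1-\eta/3$. With the same probability, the exponential mechanism gives
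$$\max S-S(Y)\le4A(H+\log(3/\eta))/\sqrt B\le\eta^2\sqrt H/3 .$$

On these events $\max T\ge-C_\eta\sqrt H$, so the maximizer of $T$ is not low. Therefore $T^+(Y)\ge\max T-\eta^2\sqrt H$, and $Y$ is not low either. Finally,
$$\sum_{j\in Y}(Z_{(q)}-Z_j)_+\le\sqrt q\,(\max T-T(Y))\le\eta^2q\lambda ,$$
which proves the claim. ∎

### B.2 Four Tests

**Proposition 1.** *Fix $\eta\in(0,1/4]$ and $\Lambda>0$. There is $C$ such that $s\le\sqrt n$ is attainable under any one of the following conditions. In (ii)–(iv), assume also that $ms^2\ge C\log2k$.*

*(i) Some integer $1\le g\le k$ has $s^2\ge C\log\lceil k/g\rceil$ and $m\ge Cg(1+s^{-2}+(s^2B)^{-1})$.*

*(ii) $C\kappa\le\min\{1,s^2\}$.*

*(iii) $b\ge C$ and $C\log(2+b^2\kappa)/b\le s\le b/C$.*

*(iv) $s\ge C$, and some $z\in[0,\Lambda s]$ and integer $1\le q\le B/(Cs^2)$ satisfy*
$$m\bar\Phi(z)\ge C,\qquad k\bar\Phi(z+(1-2\eta)s)\le q/C .$$

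*Proof.* Let $J$ be a best coordinate.

(i) Form $g$ groups of size at most $M=\lceil k/g\rceil$. A site assigned to a group posts
$$\max_jn^{-1/2}\sum_l\operatorname{sgn}(x_{lj})-\sqrt{2\log M}+\mathrm{Lap}(2/\sqrt B).$$
The mean is nonpositive under $H_0$. Under $H_1$, it is at least $s/2-\sqrt{2\log M}\ge s/4$ for the group of $J$. By bounded differences, the centered sub-exponential norm is $O(1+B^{-1/2})$. Rescale and apply Lemma 2 with $q=1$.

(ii) We prove this with errors $1/10$, and with the bound $2s$ in $H_1$ replaced by any fixed multiple of $s$. If $s>1$, split each site into $\lfloor s^2\rfloor$ virtual sites. This preserves $ms^2$ and $mB$ up to constants and makes the separation of order one. By the rescaling of Section 3.1, we may then assume $\theta_{\max}\le1/10$. If $B$ is bounded, use (i) with $g=k$.

Otherwise take $q=\lfloor cB\rfloor$ and a small constant $\eta'$. Give a site at most $\eta'q$ real coordinates and $2q$ controls of mean zero. Fix one control $d$. For each real $j$, the site posts $1\{j\in Y\}-1\{d\in Y\}$. By Lemma 3(ii), the mean is nonpositive under $H_0$.

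Under $H_1$, apply Lemma 3(iii) with $\lambda^2=3$ and accuracy $\eta'$. Together with the law of large numbers, it shows that $Y$ differs from the set of controls with $Z_j>0$ in $O(\eta'q)$ elements, with probability $1-O(\eta')$. The controls are exchangeable, so $1\{d\in Y\}\ne1\{Z_d>0\}$ with probability $O(\eta')$. Lemma 3(i) and Cauchy–Schwarz give
$$p_J-p_d\ge\theta_JE[1\{d\in Y\}(Z_d-Z_J)]\ge\theta_J\big((2\pi)^{-1/2}-\theta_J/2-O(\sqrt{\eta'})\big)\ge s/4.$$
Lemma 2 now needs $Cs^{-2}(k/B+\log2k)$ sites.

*Common part of (iii) and (iv).* Call a real coordinate *good* if $\theta_j>\eta s$. Half of the sites vote. The other half apply (ii), at separation $\eta s$, to the at most $mq$ real coordinates that received a vote. In both cases, $q$ will be small enough for (ii) to apply. It suffices to show that, under $H_1$, some good coordinate receives a vote with probability at least $0.9$.

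The voters shift their data so that all real $\theta_j$ decrease by $\eta s$. After this shift, real coordinates that are not good have nonpositive means, and $(1-\eta)s\le\theta_J\le2s$.

(iii) Take $q=\lceil B/b^2\rceil$, $\lambda=c_1b$ with $c_1$ small, and $K=\lfloor qe^{\lambda^2-1}\rfloor$. Divide the real coordinates into as few blocks of size at most $K/2$ as possible. Pad each block to size $K$ with controls of mean zero, and divide the voters equally among the blocks. The hypotheses give $b^2\kappa\le e^{b^2/C^2}$, hence $k/K\le me^{-\lambda^2/2}$. So each block gets at least $c\min\{m,mK/k\}$ voters.

Consider a voter in the block of $J$. Each of the events $Z_{(q)}\ge\lambda$ and $Z_J\le0.4\lambda$ has probability at least $0.9$. By Lemma 3(iii), with probability at least $0.7$, at least $0.9q$ members of $Y$ have $Z_j-Z_J\ge\lambda/2$.

Either $Y$ contains a good coordinate with probability at least $1/2$, or
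$$\sum_{j:\theta_j\le0}P(j\in Y,\ Z_j-Z_J\ge\lambda/2)\ge q/6 .$$
In the second case, Lemma 3(i) gives $p_J\ge qe^{\lambda s/4}/(6K)$. In either case, the expected number of voters who name a good coordinate is at least
$$c\min\{me^{-\lambda^2},\ e^{\lambda^2/2},\ e^{\lambda s/4}/(b^2\kappa)\}\ge3 .$$
The voters are independent, so the claim follows.

(iv) Each voter uses all real coordinates and $D=\lceil C'q/\bar\Phi(z)\rceil$ controls of mean $(1-\eta)s$. With probability at least $0.99$, we have $Z_{(q)}\ge z+(1-\eta)s$. By Markov's inequality, with the same probability at most $q/10$ coordinates of nonpositive mean exceed $z+(1-2\eta)s$.

Lemma 3(iii) applies with $\lambda$ a constant multiple of $s$ and a sufficiently small accuracy. So, with probability at least $0.9$, all but $q/5$ members of $Y$ are controls or good coordinates.

Either $Y$ contains a good coordinate with probability at least $1/2$, or it contains at least $q/4$ controls in expectation. In the second case, Lemma 3(ii) gives $p_J\ge q/(4D)\ge c\bar\Phi(z)$. Since $m\bar\Phi(z)\ge C$, the claim follows. ∎

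### B.3 Proof of the Upper Bound in Theorem 1

We may assume that $R$ is below a small constant, since otherwise $[-1,1]$ suffices. We first find an attainable separation $O(\sqrt nR)$. Splitting sites into a bounded number of virtual sites lets us assume that $m$ exceeds a large constant. Let $C_0$ be the constant of Proposition 1 for $\eta=1/4$ and $\Lambda=1$. Put $s_0=C_1\sqrt nR$, with $C_1$ large.

*Case 1: $b<C_0$.* Then $B$ is bounded and $\Psi\ge c\sqrt{\log(1+\kappa)}$. Use (i) at $s_0$ with
$$g=\min\{k,\lfloor cm\min\{1,s_0^2B\}\rfloor\}\ge1.$$
If $s_0\le1$, then $g=k$. Otherwise $\lceil k/g\rceil\le1+C\kappa$.

*Case 2: $b\ge C_0$ and $s_0\le b/C_0$.* Here $\Psi\le b$, which implies $\Psi\ge c\log(1+b\sqrt\kappa)/b$. Use (ii) if $b^2\kappa\le1$, and (iii) otherwise.

*Case 3: $b\ge C_0$ and $s_0>b/C_0$.* We have $\Psi\max\{\Psi,b\}\ge\frac12\log(1+\kappa)$. So a large constant multiple $s$ of $s_0$ satisfies $s^2\ge C(b^2+\log(1+\kappa))$, with $C$ as large as needed. If $B\le s^4$, use (i) with $g=\min\{k,\lfloor cm\rfloor\}$. Otherwise $b^2=1+\log m$, so $s^2\ge C\log(2+k/B)$. Then use (iv) with $z=0$ and $q=\lfloor B/s^4\rfloor$.

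It remains to allocate data in Algorithm 1. Give each repetition at step $r$ a fraction $w_r=c(r+1)^{-3}$ of the sites if $m\ge n$, and of each site's records otherwise. These fractions sum to at most one. Since $R\ge c/\max\{m,n\}$ and $\delta_r\le1$, no share is empty.

Passing to a fraction $w$ multiplies $\kappa$ and $b^{-2}$ by at most $2/w$. It therefore multiplies $R$ by $O(w^{-2})$. As $\delta_r$ grows geometrically in $r$, every required test is attainable once the constant in Algorithm 1 is large. The errors of the majority votes sum to at most $\alpha$. If there is no error, each step keeps $\beta_{\max}$ in the current interval. ∎

### B.4 Passing to the Leading Constant

In either regime of Theorem 2, suppose a separation $s\asymp\sqrt{\log k}$ is attainable using any fixed fraction of the sites. Apply Theorem 1 to half of the sites to locate $\beta_{\max}$ in an interval of length $C\sqrt{\log k/n}$, with error $\alpha/2$.

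Place a grid of spacing $\eta s/\sqrt n$ on this interval. Test each of its $O(1)$ points by a majority vote on fresh sites. Let $L$ be the largest rejected point, or the left endpoint if none is rejected. With probability at least $1-\alpha$,
$$L\le\beta_{\max}\le L+(1+\eta)s/\sqrt n .$$

For Theorem 2(b), apply Proposition 1(iv) with $q=\lfloor B/(Cs^2)\rfloor$ and with $z$ defined by $m\bar\Phi(z)=C$. Then $z=\sqrt{2\log m}+o(\sqrt{\log k})$ and $\log(k/q)=\log(k/B)+o(\log k)$. So
$$s=(1-3\eta)^{-1}\big(\sqrt{2\log(k/B)}-\sqrt{2\log m}\big)$$
is attainable, also with a fixed fraction of the sites. Let $\eta\downarrow0$. ∎

## Appendix C: Upper Bound in Theorem 2(a)

Fix $s>c^*(a,\tau)$. By Section B.4, it suffices to attain the separation $s\sqrt{\log k}$.

We may take the second inequality of (2) to be strict. To see this, start from a smaller feasible value and increase it to $s$. If $\nu>0$, lower $\nu$ slightly without lowering $t$, and reduce $\Delta$ if needed to keep $u\le\nu^2/2$. If $\nu=0$, take $\Delta=0$. By continuity, we may also assume $0<A<\infty$ and $\nu,\Delta>0$. Note that (2) gives $\min\{\Theta,1\}>\nu^2/2+1-a$.

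### C.1 Scores and Weights

Put
$$a_{lj}=\frac{\psi_A(x_{lj})}{2A},\qquad S_j=\sum_la_{lj},\qquad\sigma=\frac{\sqrt{nv_A\log k}}{2A},\qquad V_j=\frac{S_j}\sigma.$$
Each $S_j$ is 1-Lipschitz for $d_H$, and $\varepsilon\sigma=(\lambda_A+o(1))\log k$. Define
$$w(v)=\exp\big(\varepsilon\sigma\min\{(v-t+\Delta)_+,\Delta\}\big)-1,\qquad\bar w=w(t).$$
Then $1+\bar w=k^{u+o(1)}$ and $\bar w\ge k^{u-o(1)}\min\{1,\sqrt B\}$.

Since $n/\log k\to\infty$, moderate deviations for bounded sums give
$$P(V_j\ge z)=k^{-(z-e_As')_+^2/2+o(1)}\qquad\text{when }\theta_j=s'\sqrt{\log k},$$
for fixed $z$ and $s'$. This probability increases with $\theta_j$. Also $w(t-v)\le\bar we^{-\varepsilon\sigma v}$ for $0\le v\le\Delta$. Dividing $[0,\Delta]$ into short intervals gives, for small fixed $h\ge0$,
$$Ew(V_j+h)\le\bar w\,k^{-\Theta+O(h)+o(1)}\qquad\text{if }\theta_j\le0.\tag{9}$$
Under $H_1$, a best coordinate $J$ has $P(V_J\ge t)\ge k^{-\nu^2/2-o(1)}$.

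Choose $\eta$ small, and then $h\in(0,\Delta)$ much smaller. Divide the coordinates into groups of size $\lfloor k^{\min\{\Theta,1\}-\eta}\rfloor$, the last possibly smaller. Give each group $2N$ sites, where
$$N=\lceil k^{\nu^2-u+\eta}/\min\{1,B\}\rceil .$$
By the strict form of (2), this uses $o(m)$ sites. From now on, $j$ ranges over one group.

### C.2 Bounding the Total Weight

Put $n_0=\sigma\Delta$, $\zeta=(h/(3\Delta))^2$ and $K_0=\lceil8\zeta^{-2}\log(n+1)\rceil$. Then $\log k\ll n_0\ll n$ and $K_0=k^{o(1)}$.

Call a data set *regular* if, for every set $T$ of at most $n_0$ records, at most $K_0$ columns satisfy both $S_j\ge-3n_0$ and $|\sum_{l\in T}a_{lj}|>\zeta n_0$.

Under $H_1$, the data are regular with probability $1-o(1/k)$. Indeed, all columns with $Ea_{lj}<-\zeta/2$ have $S_j<-3n_0$, except with probability $ke^{-cn}$. The other columns have $|Ea_{lj}|\le\zeta/2$. For these, Hoeffding's inequality and independence bound the failure probability by $(n+1)^{n_0}(2ke^{-\zeta^2n_0/2})^{K_0}\le e^{-n_0}$.

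Let $\mathcal N$ be the set of regular data sets with $\sum_jw(V_j+h)\le2\bar w$. Define
$$\tilde S_j(x)=\sup_{x'\in\mathcal N}\big[\min\{S_j(x'),\sigma t\}-d_H(x,x')\big],\qquad\tilde w_j=w(\tilde S_j/\sigma).$$
The function $\tilde S_j$ is 1-Lipschitz. We have $\tilde w_j\le w(V_j)$ everywhere, with equality on $\mathcal N$.

**Lemma 4.** *For large $k$ and every data set $x$, we have $\sum_j\tilde w_j(x)\le K_1\bar w$, where $K_1=2+(1+\zeta^{-1/2})K_0$.*

*Proof.* Let $\mathcal J=\{j:\tilde S_j(x)>\sigma t-n_0\}$. The other columns have zero weight, so assume $\mathcal J$ is nonempty. For $j\in\mathcal J$, choose $x^j\in\mathcal N$ whose value in the supremum exceeds both $\sigma t-n_0$ and $\tilde S_j(x)-1$. Then $d_H(x,x^j)<n_0$. Consequently, every column in $\mathcal J$ has sum at least $-3n_0$ in each of these data sets.

Fix one of them, $x^\circ$. Let $T$ be the set of records where $x$ and $x^\circ$ differ, and put $T_j=\{l\in T:x^j_l=x_l\}$. Greedily choose at most $\zeta^{-1/2}$ of the sets $T_j$ so that their union $U$ has $|T_j\setminus U|\le\sqrt\zeta\,n_0$ for all $j\in\mathcal J$.

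Record $l$ contributes at most $a_{lj}(x)$ to $S_j(x^j)-d_H(x,x^j)$. Its contribution is negative if $x^j_l\ne x_l$. Hence
$$\tilde S_j(x)-1\le S_j(x^\circ)-\sum_{l\in T}a_{lj}(x^\circ)+\sum_{l\in U}a_{lj}(x)+\tfrac12\sqrt\zeta\,n_0 .$$

The set $U$ splits into at most $\zeta^{-1/2}$ pieces, on each of which $x$ agrees with some regular $x^{j'}$. Apply regularity to these pieces, and to $T$ in $x^\circ$. For all but $(1+\zeta^{-1/2})K_0$ columns of $\mathcal J$, we get
$$\tilde S_j(x)\le S_j(x^\circ)+3\sqrt\zeta\,n_0=S_j(x^\circ)+\sigma h.$$
These columns have total weight at most $2\bar w$, because $x^\circ\in\mathcal N$. Each remaining column has weight at most $\bar w$. ∎

### C.3 The Test

We reject $H_0$ if either of the following checks rejects in any group.

**First check.** Each of $N$ sites posts
$$h^*=\sup\Big\{h'\in[0,2h]:\sum_jw(V_j+h')\le\bar w\Big\},\qquad\sup\emptyset=0,$$
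plus Laplace noise of scale $1/(\varepsilon\sigma)$. This is $\varepsilon$-DP, because $h^*$ has sensitivity at most $1/\sigma$. Reject if the average is below $1.9h$.

Since $N\min\{1,B\}\ge k^\eta$, the average is within $h/20$ of $Eh^*$ with probability $1-o(1/k)$. Under $H_0$, (9) and Markov's inequality give $Eh^*=2h-o(1)$, so this check accepts. If $Eh^*\le1.8h$, it rejects. Under $H_1$, we may therefore assume that the group of $J$ satisfies
$$P\Big(\sum_{j\ne J}w(V_j+h)\le\bar w\Big)\ge0.8.\tag{10}$$

**Second check.** Put $\rho=h/(4\Delta(1+\bar w))$ and $W=2K_1$. Let $\pi_\rho$ be the law of a set that includes each coordinate independently with probability $\rho$. Each of the other $N$ sites posts the set $y$ with probability
$$\pi_\rho(y)\,\big(1+\max_{j\in y}\tilde w_j\big)/W,$$
where an empty maximum is zero. With the remaining probability it posts a blank.

By Lemma 4, the probabilities of the sets sum to at most $(1+\rho K_1\bar w)/W\le1/2$ on every data set. The logarithm of each is $\varepsilon$-Lipschitz. Because their sum is at most $1/2$, the same holds for the probability of a blank. The message is therefore $\varepsilon$-DP.

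For each coordinate, let $\xi_j=W(1\{j\in y\}-\rho)/(\rho(1-\rho))$, with $\xi_j=0$ for a blank. Direct calculation gives
$$\mu_j=E\xi_j=E\big(\tilde w_j-\max_{j'\in y\setminus\{j\}}\tilde w_{j'}\big)_+,$$
where, on the right, $y\sim\pi_\rho$ is independent of the data. It also gives
$$|\xi_j|\le W/\rho=k^{u+o(1)},\qquad E\xi_j^2\le CW^2(1+\mu_j)/\rho=k^{u+o(1)}(1+\mu_j).$$
Reject if the average of some $\xi_j$ exceeds $\mu^*=\bar wk^{-\nu^2/2-\eta/4}$. Note that $\mu^*\le1$ for large $k$.

Under $H_0$, (9) gives $\mu_j\le\bar wk^{-\Theta+o(1)}\le\mu^*/2$.

Under $H_1$, consider the event that $V_J\ge t$, the event in (10) occurs, and the data are regular. By independence of columns, it has probability at least $k^{-\nu^2/2-o(1)}$. On this event the data lie in $\mathcal N$, so $\tilde w_J=\bar w$. The number of other columns with positive weight is at most
$$\bar w/w(t-\Delta+h)\le(\Delta/h)(1+\bar w)=1/(4\rho).$$
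The set $y$ misses all of them with probability at least $3/4$. Hence $\mu_J\ge\bar wk^{-\nu^2/2-o(1)}\ge2\mu^*$.

Finally, $N(\mu^*)^2k^{-u}\ge k^{\eta/2-o(1)}$. Bernstein's inequality and a union bound over the $k$ coordinates show that both errors tend to zero. This completes the proof of Theorem 2. ∎
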